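\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\HH}{\mathbb H}
\newcommand{\dd}{\mathsf d}
\newcommand{\vev}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Var}{Var}
\numberwithin{equation}{section}

\title{Universal relations between Green's functions\\ for an arbitrary potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the complex Hermitian one-matrix model with an arbitrary weight, assumed only to have finite moments and infinite support. Let $T(z)=4(\im z)^2\Var\tr(z-\varphi)^{-1}$. We prove that $T\le1$ and that $\sqrt T$ is superharmonic. We deduce that, up to a small error, the rescaled connected Green's functions are determined by $T$ through a universal sum over cyclic permutations,
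\[
W_m=(-1)^{m-1}\sum_\sigma\frac{(1-T)^{c(\sigma)}-1}{\prod_j(\zeta_j-\zeta_{\sigma(j)})},
\]
where $2c(\sigma)$ counts the crossings of the real axis. For a given accuracy, the number of exceptional dyadic scales, averaged over the energy, is bounded independently of the weight and of the size of the matrix. The value $T=1$ is the long distance law of Br\'ezin and Zee. Every value $0<T<1$ also occurs, and gives a non-Gaussian, conformally invariant field.

If the variance of $\tr\varphi$ stays bounded, then $T$ is close to $0$ or $1$ for most sizes, energies and mesoscopic scales. If in addition the potential is uniformly Lipschitz on an interval, the Br\'ezin--Zee law holds there on every mesoscopic scale, for most sizes and energies, if and only if a typical energy is within $O(1/N)$ of an eigenvalue. Finally, locally uniform sine-kernel behavior of the two-point function implies the Br\'ezin--Zee law on all mesoscopic scales.
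\end{abstract}

\section{Introduction}

The correlations between the eigenvalues of a large random matrix are expected to depend very little on the law of the matrix. In this paper we ask how far this is true at long distance in the one-matrix model, when no regularity is required of the potential. We start with the definitions.

Let $\varphi$ be an $N\times N$ complex Hermitian matrix with density proportional to $e^{-N\tr V(\varphi)}$. Its eigenvalues have the law
\begin{equation}\label{law}
\frac1Z\prod_{j<k}(x_j-x_k)^2\prod_{j=1}^N\mu(dx_j),
\end{equation}
with $\mu(dx)=e^{-NV(x)}dx$. We take \eqref{law} as the definition of the model. By a \emph{weight} we mean any positive Borel measure $\mu$ on $\R$ with finite moments and infinite support. It may depend on $N$ in any way, and it need not have a density. Brackets denote averages with respect to \eqref{law}.

Put $g(z)=\tr(z-\varphi)^{-1}$. The one-point Green's function is $G(z)=\vev{g(z)}/N$. The connected Green's function $W_m(z_1,\dots,z_m)$ is the joint cumulant of $g(z_1),\dots,g(z_m)$. A point of the upper half-plane $\HH$ is written $z=E+i\eta$, and we think of $E$ as an energy and of $\eta$ as a scale. A sequence $\eta_N$ is \emph{mesoscopic} if $\eta_N\to0$ and $N\eta_N\to\infty$.

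For a fixed polynomial $V$ with one cut, the large $N$ limit of $W_2$ was found in \cite{AJM,BZ93}. In \cite{BZ95}, Br\'ezin and Zee used planar diagrams to relate it to $\partial_z\partial_w\log\frac{G(z)-G(w)}{z-w}$. They observed that the potential then disappears when $z$ and $w$ approach a point of the spectrum from opposite sides:
\begin{equation}\label{BZ}
W_2(z,w)\simeq-\frac1{(z-w)^2}.
\end{equation}
This long distance universality concerns scales containing many eigenvalues. They regarded it as less evident than the short distance universality of the sine kernel. Their stated aim was to learn which results survive for a general distribution, and they suggested that a renormalization group argument should explain the answer.

Much has been proved since. On the global scale, Johansson \cite{Joh} established Gaussian fluctuations in the one-cut case, and Pastur \cite{Pas} found non-Gaussian ones with several cuts. Breuer and Duits \cite{BD17} showed that global fluctuations are governed by right limits of the Jacobi matrix. On mesoscopic scales, Gaussian fluctuations with covariance \eqref{BZ} were proved under assumptions on the recurrence coefficients \cite{BD16}, for analytic potentials \cite{Lam}, and, for all $\beta$, for potentials with several derivatives \cite{BL,BLS,Pei}. To our knowledge there has been no description of what happens without such hypotheses.

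We will not try to compute the Green's functions from $V$. As in \cite{BZ95}, we relate them to one another. The basic quantity is the amplitude
\begin{equation}\label{defT}
T(z)=4\eta^2\,W_2(z,\bar z)=4\eta^2\vev{|g(z)-\vev{g(z)}|^2},
\end{equation}
which equals $1$ when \eqref{BZ} holds. The fluctuations at energy $E$ and scale $\eta$ are described by the field
\[
X_z(\zeta)=\eta\,\big[g(E+\eta\zeta)-\vev{g(E+\eta\zeta)}\big].
\]
This is a random holomorphic function on $\HH$, extended by $X_z(\bar\zeta)=\overline{X_z(\zeta)}$. We use the topology of locally uniform convergence, and fix a metric $\dd$ for convergence in law.

For $T\in[0,1]$, $m\ge2$ and distinct non-real $\zeta_1,\dots,\zeta_m$, define
\begin{equation}\label{WT}
W_m^T(\zeta_1,\dots,\zeta_m)=(-1)^{m-1}\sum_\sigma\frac{(1-T)^{c(\sigma)}-1}{\prod_j(\zeta_j-\zeta_{\sigma(j)})}.
\end{equation}
The sum runs over the $(m-1)!$ cycles of length $m$, the exponent $c(\sigma)$ is the number of $j$ with $\im\zeta_j>0>\im\zeta_{\sigma(j)}$, and $0^0=1$. Thus $W_2^T$ is $T$ times \eqref{BZ} for points on opposite sides of the axis, and zero for points on the same side. We first show that these functions describe a line of universality classes.

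\begin{theorem}\label{t:line}
For every $T\in[0,1]$, the functions $W_m^T$ extend holomorphically to $(\C\setminus\R)^m$. They are the cumulants of a centered random holomorphic function $Y_T$, which is unique in law and is Gaussian only for $T=1$ and $T=0$, where $Y_0=0$. For $\lambda\ge0$, consider the weight
\begin{equation}\label{example}
\mu_N(dx)=e^{\lambda\cos(2N\arccos x)}\frac{dx}{\sqrt{1-x^2}},\qquad -1<x<1 .
\end{equation}
If $E_N\to E\in(-1,1)$ and $\eta_N$ is mesoscopic, then $X_{E_N+i\eta_N}$ converges in law to $Y_T$, where $T=1-I_1(\lambda)^2/I_0(\lambda)^2$ and $I_k$ is the modified Bessel function.
\end{theorem}

Our main result is that, at most energies and scales, nothing else can happen. For $m\ge2$ and a compact set $\mathcal K\subset\C\setminus\R$, put
\[
\mathcal E(z)=\sup_{\zeta_j\in\mathcal K}\Big|\eta^mW_m(E+\eta\zeta_1,\dots,E+\eta\zeta_m)-W_m^{T(z)}(\zeta_1,\dots,\zeta_m)\Big| .
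\]

\begin{theorem}\label{t:main}
For every weight and every $N$ we have $0<T\le1$. For every bounded interval $I$,
\begin{equation}\label{main}
\int_0^{|I|}\!\!\int_I\mathcal E(E+i\eta)^2\,\frac{dE\,d\eta}{\eta}\le C(m,\mathcal K)\,|I| .
\end{equation}
Moreover, for every $\epsilon>0$, the set of $z\in I\times(0,|I|)$ with $\dd(X_z,Y_{T(z)})\ge\epsilon$ has measure at most $C(\epsilon)|I|$ with respect to $dE\,d\eta/\eta$. The constants depend neither on the weight nor on $N$.
\end{theorem}

For $|I|=1$, the scales between $1/N$ and $1$ have measure $\log N$. The exceptions therefore form a fraction $O(1/\log N)$. They cannot be removed, since a crossover can be placed at any mesoscopic scale (Section \ref{s:soluble}). The simplest instance of the theorem is a relation with no free parameter:
\begin{equation}\label{four}
\vev{|X_z(i)|^4}\simeq\tfrac12\vev{|X_z(i)|^2},
\end{equation}
with an error obeying \eqref{main}.

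The weight \eqref{example} has exactly one well for each eigenvalue. Intermediate values of $T$ always depend on such a tuning of the number of eigenvalues. To state this, we keep the weight fixed and replace $N$ in \eqref{law} by a variable size $n$. We write $T_n$ and $X_{n,z}$ for the corresponding quantities, and $a_n^2$ for the variance of $\tr\varphi$. Note that $a_n\le a$ if the weight is supported in $[-a,a]$.

\begin{theorem}\label{t:zeroone}
Let $J$ be a bounded interval, and let $\mu$ be a weight with $a_n\le a$ for $N\le n\le N+2M$. Let $1/M\le\eta_0<\eta_1\le1$ and $\ell=\log(\eta_1/\eta_0)$. Then
\[
\frac1{M\ell}\sum_{n=N}^{N+M-1}\int_{\eta_0}^{\eta_1}\!\!\int_J T_n\sqrt{1-T_n}\;\frac{dE\,d\eta}{\eta}\le\frac{C(a,|J|)}{\ell^{1/4}} .
\]
\end{theorem}

Together with Theorem \ref{t:main}, this says that for most sizes, energies and scales, either the fluctuations are nearly absent or they nearly follow the law $Y_1$ of Br\'ezin and Zee. It leads to a necessary and sufficient condition.

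\begin{theorem}\label{t:iff}
Let $J$ be a bounded open interval, and let $\mu_N$ be weights with $a_n\le a$ for $N\le n\le3N$. Choose $(n,E)$ uniformly in $\{N,\dots,2N-1\}\times J$. The following are equivalent.
\begin{enumerate}
\item[(i)] For every mesoscopic $\eta_N$, $\dd(X_{n,E+i\eta_N},Y_1)\to0$ in probability.
\item[(ii)] The variables $1/T_n(E+i/N)$ are tight.
\end{enumerate}
Suppose also that $\mu_N$ has on $J$ a positive density $w_N$ such that, for some constant $\kappa$,
\begin{equation}\label{flat}
w_N(x)\le\kappa\,w_N(y)\qquad(x,y\in J,\ |x-y|\le1/N).
\end{equation}
Then (i) and (ii) are also equivalent to:
\begin{enumerate}
\item[(iii)] The variables $N\operatorname{dist}(E,\operatorname{spec}\varphi)$ are tight.
\end{enumerate}
\end{theorem}

Condition \eqref{flat} holds if the potential is uniformly Lipschitz on $J$, up to an arbitrary measurable term of size $O(1/N)$. In this class the long distance law holds, for most sizes and energies, on any interval that the eigenvalues fill.

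Our last theorem compares the two kinds of universality, and has no exceptional sizes or energies. Let $K_N$ be the Christoffel--Darboux kernel. Apart from a diagonal term, the connected density correlation is the negative of the cluster measure $K_N(x,y)^2\mu_N(dx)\mu_N(dy)$.

\begin{theorem}\label{t:short}
Let $\rho$ be continuous and positive on an open interval $J$. Suppose that whenever $E_N\to E\in J$, the cluster measure in the variables $s=N(x-E_N)$, $t=N(y-E_N)$ converges vaguely to
\[
\frac{\sin^2(\pi\rho(E)(s-t))}{\pi^2(s-t)^2}\,ds\,dt .
\]
Then $X_{E_N+i\eta_N}$ converges in law to $Y_1$ for all $E_N\to E\in J$ and all mesoscopic $\eta_N$.
\end{theorem}

Theorems \ref{t:main}--\ref{t:short} rest on one inequality: $\sqrt T$ is superharmonic, and its Laplacian controls the distance from the line of fixed points $Y_T$. This provides a renormalization group argument in an exact form.

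Several ingredients come from elsewhere. The formula for ratios of characteristic polynomials is from \cite{SF,BDS,BOS}, and the cyclic formula for $W_m$ is in \cite{BE}. It identifies $1-T$ with the reflection probability of spectral theory \cite{GNP}, taken at a complex energy. Theorem \ref{t:zeroone} is a finite-size, finite-scale counterpart of the theorems of Kotani \cite{Kot} and Remling \cite{Rem} on reflectionless operators. The use of hyperbolic geometry in that subject goes back to \cite{BP}. Physicists know that a commensurate periodic potential is an exactly marginal perturbation at the free fermion point \cite{Sch,KF,CKLM,PT}, and we regard $Y_T$ as the matrix realization of that line of fixed points.

\section{Some formalism}\label{s:formalism}

Normalize $\mu$ to have mass one, and let the size be $n\ge1$. Let $p_j$ be the orthonormal polynomials and $q_j(z)=\int p_j(x)(z-x)^{-1}\mu(dx)$. With $a_0=1$, $p_{-1}=0$ and $q_{-1}=1$, both sequences solve
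\[
zf_j=a_{j+1}f_{j+1}+b_jf_j+a_jf_{j-1}\qquad(j\ge0).
\]
These $a_n$ are those of the introduction, as one sees from \eqref{W2} below at large $z$ and $w$. Put $[f,h]_n=a_n(f_nh_{n-1}-f_{n-1}h_n)$. If $f$ solves the recurrence at $z$ and $h$ solves it at $w$, then $[f,h]_{n+1}-[f,h]_n=(z-w)f_nh_n$. Hence
\begin{equation}\label{wr}
\begin{aligned}
{}[p(z),p(w)]_n&=(z-w)K_n(z,w),\\
[q(z),q(w)]_n&=-(z-w)L_n(z,w),\\
[p(z),q(w)]_n&=1+(z-w)\sum_{j<n}p_j(z)q_j(w)=:D_n(z,w),
\end{aligned}
\end{equation}
where
\[
K_n(z,w)=\sum_{j<n}p_j(z)p_j(w),\qquad
L_n(z,w)=\int\frac{\mu(dx)}{(z-x)(w-x)}-\sum_{j<n}q_j(z)q_j(w).
\]
Write $P_n=K_n(z,\bar z)$ and $Q_n=L_n(z,\bar z)$. Clearly $P_n>0$. The number $Q_n$ is the squared distance in $L^2(\mu)$ from $(z-x)^{-1}$ to the polynomials of degree less than $n$. It is positive because the support is infinite. By \eqref{wr}, $p_{n-1}$ and $q_{n-1}$ therefore have no non-real zeros, and we may define
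\[
u=\frac{a_np_n}{p_{n-1}},\qquad v=\frac{a_nq_n}{q_{n-1}} .
\]
Again by \eqref{wr},
\begin{equation}\label{uv}
\im u=\frac{\eta P_n}{|p_{n-1}|^2},\qquad
\im\bar v=\frac{\eta Q_n}{|q_{n-1}|^2},\qquad
u(z)-v(w)=\frac{D_n(z,w)}{p_{n-1}(z)q_{n-1}(w)} .
\end{equation}
Thus $u$ and $-v$ map $\HH$ into itself. They determine all the connected Green's functions.

\begin{lemma}\label{l:cyc}
For $m\ge2$ and distinct non-real $z_1,\dots,z_m$,
\begin{equation}\label{cyc}
W_m=(-1)^{m-1}\sum_\sigma\frac{F_\sigma-1}{\prod_j(z_j-z_{\sigma(j)})},\qquad
F_\sigma=\prod_j\frac{u(z_j)-v(z_{\sigma(j)})}{u(z_j)-v(z_j)} .
\end{equation}
\end{lemma}

\begin{proof}
Let $\chi(z)=\prod_{l}(z-x_l)$. The Cauchy--Vandermonde identity reads
\[
\det\begin{pmatrix}p_r(x_l)&(x_l-w_k)^{-1}\\ p_r(z_j)&(z_j-w_k)^{-1}\end{pmatrix}
=\det\big(p_r(x_l)\big)\,\det\Big(\frac1{z_j-w_k}\Big)\prod_{j=1}^m\frac{\chi(z_j)}{\chi(w_j)},
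\]
where $0\le r<n$, $1\le l\le n$ and $1\le j,k\le m$. Multiply by $\det(p_r(x_l))/n!$ and integrate over the $x_l$. The upper left block becomes the identity and the upper right block becomes $(-q_r(w_k))$. Taking the Schur complement gives
\[
\vev{\prod_j\frac{\chi(z_j)}{\chi(w_j)}}=\det\Big(\frac{D_n(z_j,w_k)}{z_j-w_k}\Big)\Big/\det\Big(\frac1{z_j-w_k}\Big).
\]
Put $z_j=w_j+t_j$, multiply row $j$ of each determinant by $t_j$, and work modulo the squares $t_j^2$. The left side is $\vev{\exp\sum_jt_jg(w_j)}$. Each determinant has the form $\det(1+A)$, with row $j$ of $A$ proportional to $t_j$. The coefficient of $t_1\cdots t_m$ in $\tr\log(1+A)$ is then a sum over $m$-cycles with the sign $(-1)^{m-1}$. Renaming $w_j$ as $z_j$, we obtain \eqref{cyc} with $F_\sigma=\prod_jD_n(z_j,z_{\sigma(j)})$. Now use \eqref{uv} and $D_n(z,z)=1$.
\end{proof}

The product $F_\sigma$ does not change when the same real M\"obius map is applied to $u$ and $v$. For $m=2$ the lemma gives
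\begin{equation}\label{W2}
W_2(z,w)=\frac{D_n(z,w)D_n(w,z)-1}{(z-w)^2}=K_n(z,w)L_n(z,w).
\end{equation}
Let $d_h$ be the hyperbolic distance for the metric $|dz|/\im z$. Setting $w=\bar z$, we find
\begin{equation}\label{T}
\begin{aligned}
T&=1-|D_n(z,\bar z)|^2=1-\frac{|u-\bar v|^2}{|u-v|^2}=\frac{4\im u\,\im\bar v}{|u-v|^2}\\
&=4\eta^2P_nQ_n=\cosh^{-2}\big(\tfrac12d_h(u,\bar v)\big).
\end{aligned}
\end{equation}
In particular $0<T\le1$.

The origin of \eqref{WT} is now visible. Replace $u$ and $v$ by constants $u_0,v_0$ on $\HH$, and by their conjugates on the lower half-plane. A step of $\sigma$ that does not cross the axis contributes the factor $1$ to $F_\sigma$. A downward step contributes $(u_0-\bar v_0)/(u_0-v_0)$, and an upward step contributes its conjugate. So
\begin{equation}\label{frozen}
F_\sigma=(1-T_0)^{c(\sigma)},\qquad 1-T_0=\frac{|u_0-\bar v_0|^2}{|u_0-v_0|^2}.
\end{equation}

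We also need to pass from cumulants to laws. Let $\mathcal M$ be the closure of the set of laws of all the fields $X_z$, for all weights, sizes and points $z$.

\begin{lemma}\label{l:compact}
(a) The set $\mathcal M$ is compact. The cumulants of a field in $\mathcal M$ are holomorphic on $(\C\setminus\R)^m$, depend continuously on its law, and determine that law.

(b) Suppose that a sequence of fields $X_z$ converges in law to a field $Y$ with covariance $W_2^T$, and let $f\in C_c^2(\R)$ be real. Then the centered variable $\tr f((\varphi-E)/\eta)$ converges in law, to a Gaussian if $Y$ is Gaussian. Its variance tends to the variance of the limit, which is
\begin{equation}\label{H12}
\frac{T}{4\pi^2}\iint\Big(\frac{f(x)-f(y)}{x-y}\Big)^2dx\,dy .
\end{equation}
\end{lemma}

\begin{proof}
Since $T\le1$, we have $\vev{|X_z(\zeta)|^2}\le(2\im\zeta)^{-2}$. Tightness follows from the mean value inequality and Montel's theorem.

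Let $Z=\re\sum_jc_jX_z(\zeta_j)$. Up to a constant, $Z$ is the trace of a bounded function of $\varphi$. Tilting \eqref{law} by $e^{tZ}$ therefore only changes the weight, and the same variance bound holds after the tilt. So the second derivative of $\log\vev{e^{tZ}}$ is at most $(\sum_j|c_j|/(2\im\zeta_j))^2$ for all real $t$. This gives uniform sub-Gaussian bounds. Hence moments converge along with laws, are locally bounded, and determine the law. With Vitali's theorem, this proves (a).

For (b), write $f(x)=\pi^{-1}\int\bar\partial\tilde f(\zeta)(x-\zeta)^{-1}d^2\zeta$, where $\tilde f$ is a compactly supported extension of $f$ with $|\bar\partial\tilde f|\le C|\im\zeta|$. The centered variable equals $-\pi^{-1}\int\bar\partial\tilde f\,X_z\,d^2\zeta$. The strip $|\im\zeta|<\epsilon$ contributes $O(\epsilon)$ in $L^2$, uniformly, and the rest is a continuous linear functional of $X_z$. Finally, the bilinear form associated with \eqref{H12} takes the value $W_2^T(\zeta,\zeta')$ on the pair $(\zeta-x)^{-1}$, $(\zeta'-x)^{-1}$, by residues. Inserting the integral representation of $f$ identifies the variance.
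\end{proof}

\section{A soluble case}\label{s:soluble}

Before treating a general weight we prove Theorem \ref{t:line}. Let $N\ge2$, and let $\mu$ be a weight of mass one on $[-1,1]$. Write $x=\cos\theta$ and $c_k=\int\cos k\theta\,d\mu$, and suppose that $c_k=0$ for $0<k<2N$. Put
\[
z=\tfrac12(\omega+\omega^{-1}),\quad|\omega|<1,\qquad s(\omega)=\sum_{k\ge0}c_{2N+k}\,\omega^k .
\]
For $1\le j\le N$ the monic orthogonal polynomial of degree $j$ is $2^{1-j}\cos j\theta$. The expansion $(z-\cos\theta)^{-1}=2(\omega^{-1}-\omega)^{-1}\sum_{k\in\mathbb Z}\omega^{|k|}e^{ik\theta}$ gives
\[
\int\frac{\cos j\theta}{z-x}\,d\mu=\frac2{\omega^{-1}-\omega}\Big[\omega^j+(\omega^{2N-j}+\omega^{2N+j})s\Big].
\]
At size $N$ we therefore have
\begin{equation}\label{uvex}
u=\frac1{2\omega}\,\frac{1+\omega^{2N}}{1+\omega^{2N-2}},\qquad
v=\frac\omega2\,\frac{1+s+\omega^{2N}s}{1+\omega^2s+\omega^{2N}s}.
\end{equation}

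Take $z=E_N+\eta_N\zeta$ with $\zeta\in\HH$, $E_N\to E\in(-1,1)$ and $\eta_N$ mesoscopic. Then $|\omega|\le1-c\eta_N$, so $\omega^{2N}\to0$. Also $\omega$ tends to a point $\omega_0\ne\pm1$ of the unit circle that does not depend on $\zeta$. If $s(\omega)\to r$ with $|r|<1$, then $u$ and $v$ tend to limits $u_0$ and $v_0$ with
\begin{equation}\label{limits}
u_0-v_0=\frac{1-\omega_0^2}{2\omega_0(1+r\omega_0^2)},\qquad
\bar u_0-v_0=\frac{r\omega_0(\omega_0^2-1)}{2(1+r\omega_0^2)} .
\end{equation}
The ratio of the two moduli is $|r|$.

For the weight \eqref{example}, $c_{2Nk}=I_k(\lambda)/I_0(\lambda)$ and all other $c_k$ vanish. Hence $s(\omega)\to r=I_1(\lambda)/I_0(\lambda)$ for every $\zeta$. By \eqref{cyc} and \eqref{frozen}, the cumulants of the rescaled field converge at distinct points to $W_m^T$, with $T=1-r^2$. By Lemma \ref{l:compact}, the field converges in law to a field $Y_T$ with these cumulants, and they determine its law. As $\lambda$ runs over $[0,\infty)$, $T$ takes every value in $(0,1]$. For $T=0$ all the $W_m^T$ vanish. The law of $Y_T$ lies in $\mathcal M$ and is continuous in $T\in[0,1]$.

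It remains to decide when $Y_T$ is Gaussian. For $m\ge3$,
\begin{equation}\label{zero}
\sum_\sigma\prod_j(\zeta_j-\zeta_{\sigma(j)})^{-1}=0 .
\end{equation}
Indeed, inserting $m$ between $j$ and $k$ in a cycle of length $m-1$ multiplies the product by $(\zeta_j-\zeta_m)^{-1}-(\zeta_k-\zeta_m)^{-1}$, and these factors sum to zero around the cycle. For $T=1$ all the numerators in \eqref{WT} are equal, so $Y_1$ is Gaussian. For $m=4$, with two points on each side of the axis, four cycles have $c=1$ and two have $c=2$. Using \eqref{zero} we find
\[
W_4^T(i,i,-i,-i)=\tfrac18T(1-T),
\]
which is nonzero for $0<T<1$. This proves Theorem \ref{t:line}. It also gives $\vev{|Y_T(i)|^4}=T/8$ and $\vev{|Y_T(i)|^2}=T/4$, which explains \eqref{four}.

The same calculation shows the limits of what can be true in general.

First, in \eqref{example} the function $K_N(x,x)/N$ is bounded by $2$ and tends to $1$ locally uniformly in $(-1,1)$, while the normalized weight tends weakly to the arcsine law. So the limit of $G$ does not depend on $\lambda$, and it cannot determine the limit of $W_2$.

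Second, replace $2N$ by $2(N+k)$ in \eqref{example}, where $1\ll k\ll N$ and $\lambda>0$. Then $s=r\omega^{2k}+o(1)$, and \eqref{limits} gives $T=1-r^2|\omega|^{4k}+o(1)$. There is a crossover at $\eta\approx1/k$. At that scale the amplitude depends on $\zeta$, so the field is not close to any $Y_T$.

Third, take $k=N$. Then $s\to0$ and the limit is $Y_1$ on all mesoscopic scales, although the mean density oscillates on the scale $1/N$. Long distance universality therefore does not imply short distance universality.

\section{Change of scale}\label{s:scale}

We return to an arbitrary weight and size. The departure of $u$ and $v$ from constants is measured by their hyperbolic derivatives. By \eqref{wr} and \eqref{uv} these are
\begin{equation}\label{alpha}
\alpha=\frac{\eta|u'|}{\im u}=\frac{|K_n(z,z)|}{P_n},\qquad
\beta=\frac{\eta|v'|}{\im\bar v}=\frac{|L_n(z,z)|}{Q_n}.
\end{equation}
Both are at most $1$, by the Schwarz--Pick lemma. Put $\delta=(\alpha^2+\beta^2)^{1/2}$ and $S=\sqrt T$. Let $\mathcal P_y(x)=\pi^{-1}y/(x^2+y^2)$ be the Poisson kernel.

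\begin{proposition}\label{p:super}
The function $S$ is superharmonic on $\HH$. More precisely,
\begin{equation}\label{super}
-\eta^2\Delta S\ge\tfrac12\,T^{3/2}\delta^2 .
\end{equation}
Furthermore, for $z,z'\in\HH$, for $\eta>\eta'>0$ and for every bounded interval $I$,
\begin{gather}
|\log T(z)-\log T(z')|\le2\,d_h(z,z'),\label{harnack}\\
S(E+i\eta)\ge\int\mathcal P_{\eta-\eta'}(E-x)\,S(x+i\eta')\,dx,\label{poisson}\\
\int_0^{|I|}\!\!\int_IT^{3/2}\delta^2\,\frac{dE\,d\eta}\eta\le8\pi|I| .\label{carleson}
\end{gather}
\end{proposition}

\begin{proof}
Let $\Phi=-\log T$. By \eqref{T},
\[
\Phi=-\log\im u-\log\im\bar v+2\log|u-v|-\log4 .
\]
The third term is harmonic, because $u-v$ has no zero in $\HH$. For a positive harmonic function $h$ we have $-\Delta\log h=|\nabla h|^2/h^2$. Hence
\[
\eta^2\Delta\Phi=\alpha^2+\beta^2=\delta^2 .
\]
We also have $\Phi=2\log\cosh(d/2)$ with $d=d_h(u,\bar v)$. The derivative of this expression with respect to $d$ is $\tanh(d/2)=\sqrt{1-T}$. When $z$ moves at unit hyperbolic speed, the points $u$ and $\bar v$ move at hyperbolic speeds $\alpha$ and $\beta$. By the triangle inequality,
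\[
\eta|\nabla\Phi|\le\sqrt{1-T}\,(\alpha+\beta).
\]
This gives \eqref{harnack}. Since $(\alpha+\beta)^2\le2\delta^2$ and $S=e^{-\Phi/2}$, it also gives
\[
\eta^2\Delta S=\eta^2S\Big(\tfrac14|\nabla\Phi|^2-\tfrac12\Delta\Phi\Big)
\le\tfrac12S\big((1-T)-1\big)\delta^2,
\]
which is \eqref{super}.

Since $S$ is bounded and superharmonic, the minimum principle in the half-plane $\im z>\eta'$ gives \eqref{poisson}. Since $S$ is also positive, the Riesz decomposition gives, for every $z_0\in\HH$,
\[
\frac1{2\pi}\int_\HH\log\Big|\frac{z-\bar z_0}{z-z_0}\Big|\,(-\Delta S)(z)\,d^2z\le S(z_0)\le1 .
\]
Take $z_0$ at height $2|I|$ above the midpoint of $I$. On $I\times(0,|I|)$ the logarithm is at least $\frac12\log(1+32\eta/(17|I|))\ge\eta/(2|I|)$. With \eqref{super}, this proves \eqref{carleson}.
\end{proof}

Inequality \eqref{poisson} says that, on average over the energy, $S$ can only increase as the scale grows. Its maximal value characterizes the Br\'ezin--Zee law. Let $\Omega\subset\HH$ be the square $0<\re\zeta<1$, $1<\im\zeta<2$.

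\begin{lemma}\label{l:gauss}
For every $\epsilon>0$ there is an $\epsilon'>0$ such that, for every weight, size and $z$,
\[
\int_\Omega\big(1-S(E+\eta\zeta)\big)\,d^2\zeta<\epsilon'\quad\Longrightarrow\quad\dd(X_z,Y_1)<\epsilon .
\]
\end{lemma}

\begin{proof}
Take a sequence of weights, sizes and points along which the integral tends to zero, and regard $T$, $u$ and $v$ as functions of $\zeta$. By \eqref{harnack}, $T\to1$ at every point of $\Omega$. Apply an automorphism of $\HH$ to $u$ and $v$ so that $u=i$ at the center of $\Omega$. Then $\bar v\to i$ there, by \eqref{T}. By the Schwarz--Pick lemma and Montel's theorem, $u$ and $-v$ converge along a subsequence to holomorphic maps of $\HH$ into itself. The limits satisfy $u=\bar v$ on $\Omega$. A function that is both holomorphic and antiholomorphic is constant, so both limits are constant on $\HH$. By \eqref{cyc}, \eqref{frozen} and Lemma \ref{l:compact}, $X_z\to Y_1$ along the subsequence. This proves the lemma.
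\end{proof}

\section{General $V$}

We now prove Theorem \ref{t:main}. Let $B_R$ be the closed hyperbolic disc with center $i$ and radius $R$, and choose $R$ so that $\mathcal K$ lies in the union of $B_R$ and its mirror image. In this section constants depend only on $m$ and $R$.

Fix $z=E+i\eta$, and regard $u$, $v$, $T$ and $\delta$ as functions of $\zeta$, evaluated at $E+\eta\zeta$. Applying an automorphism of $\HH$ to $u$ and $v$ changes none of $F_\sigma$, $T$ and $\delta$. So we may assume that
\[
u(i)=i\Lambda,\qquad v(i)=-i,\qquad\Lambda\ge1 .
\]
Then $T_0:=T(i)=4\Lambda/(1+\Lambda)^2\ge1/\Lambda$.

Let $\delta_*\le\sqrt2$ be the maximum of $\delta$ on $B_{R+1}$. On that disc, $u/\Lambda$ and $-v$ stay within hyperbolic distance $(R+1)\delta_*$ of $i$. Hence
\[
|u-i\Lambda|\le C\Lambda\delta_*,\qquad|v+i|\le C\delta_*,\qquad|u-v|\ge\im u\ge\Lambda/C,
\]
and the conjugate estimates hold on the mirror image. Each factor of $F_\sigma$ can be written as
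\[
1+\frac{v(\zeta_j)-v(\zeta_{\sigma(j)})}{u(\zeta_j)-v(\zeta_j)} .
\]
It is bounded by $C$. When $u$ and $v$ are replaced by their values at $\pm i$, it changes by at most $C\delta_*/\Lambda\le CT_0\delta_*$. By \eqref{frozen},
\begin{equation}\label{Fdiff}
\big|F_\sigma-(1-T_0)^{c(\sigma)}\big|\le CT_0\delta_* .
\end{equation}

The difference $\eta^mW_m-W_m^{T_0}$ is holomorphic in each $\zeta_j$. By the maximum principle, it is enough to bound it when $\zeta_j$ or $\bar\zeta_j$ lies on the boundary of $B_{R+j/m}$, for each $j$. These circles are disjoint, so the denominators in \eqref{cyc} are bounded below. Thus \eqref{Fdiff} gives $\mathcal E(z)\le CT_0\delta_*$.

On $B_{R+2}$, the function $\delta^2$ is comparable to $|u'/\Lambda|^2+|v'|^2$, which is subharmonic. Also $T$ is comparable to $T_0$ there, by \eqref{harnack}. We apply the mean value inequality, use $T^2\le T^{3/2}$, and return to the original variable:
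\begin{equation}\label{local}
\mathcal E(z)^2\le C\int_{d_h(w,z)\le R+2}T(w)^{3/2}\,\delta(w)^2\,\frac{d^2w}{(\im w)^2}.
\end{equation}
Integrate over $z\in I\times(0,|I|)$ with respect to $dE\,d\eta/\eta$. The points $w$ that occur lie in a box $I'\times(0,|I'|)$ with $|I'|\le C|I|$. For a given $w$, the points $z$ that occur have measure at most $C\im w$. So \eqref{main} follows from \eqref{carleson}.

For the last assertion, consider the pairs of laws in $\mathcal M$ at distance at least $\epsilon$. They form a compact set. By Lemma \ref{l:compact}, there are finitely many cumulants, evaluated at finitely many points, and a number $\epsilon'>0$, such that each of these pairs differs by at least $\epsilon'$ in one of them. The assertion now follows from \eqref{main} and Chebyshev's inequality. This completes the proof of Theorem \ref{t:main}.

\section{Varying the size}

\subsection*{Two nearby sizes}

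By \eqref{carleson}, $T_n\delta_n$ is small at most points, for each $n$. We now show that $\delta$ can be small at two suitably separated sizes only if $T$ is close to $1$.

\begin{lemma}\label{l:two}
Fix $z\in\HH$ and $1\le n<n'$, and put $h=P_{n'}/P_n-1$. Then
\[
\sqrt{1-T_n}\le8h+\frac{3(\delta_n+\delta_{n'})}h .
\]
\end{lemma}

\begin{proof}
We may assume $h\le1$. Write $D_j=D_j(z,\bar z)$, so that $|D_j|=\sqrt{1-T_j}\le1$. Any three sequences $e,f,k$ satisfy $[e,f]_jk_j+[f,k]_je_j+[k,e]_jf_j=0$. Applied to $p$, $\bar p$ and $q$, this gives by \eqref{wr}
\begin{equation}\label{three}
2i\eta P_jq_j=\bar p_j-\bar D_jp_j .
\end{equation}
In what follows $n\le j<n'$, and sums run over this range. Thus $\sum|p_j|^2=hP_n$.

From \eqref{three} we get $\eta P_n|q_j|\le|p_j|$. Since $D_{j+1}-D_j=2i\eta p_j\bar q_j$, it follows that $|D_j-D_n|\le2h$. Also $2\eta(P_j-P_n)|q_j|\le2h|p_j|$. So the two numbers $2i\eta P_nq_j$ and $\bar p_j-\bar D_np_j$ differ by at most $4h|p_j|$, and each has modulus at most $2|p_j|$. Their squares differ by at most $16h|p_j|^2$. Summing, we obtain
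\[
2|D_n|\,hP_n\le16h^2P_n+2\Big|\sum p_j^2\Big|+4\eta^2P_n^2\Big|\sum q_j^2\Big| .
\]
Now $\sum p_j^2=K_{n'}(z,z)-K_n(z,z)$ and $\sum q_j^2=L_n(z,z)-L_{n'}(z,z)$. By \eqref{alpha}, and since $P_{n'}\le2P_n$ and $Q_{n'}\le Q_n$,
\[
\Big|\sum p_j^2\Big|\le(\alpha_n+2\alpha_{n'})P_n,\qquad
\Big|\sum q_j^2\Big|\le(\beta_n+\beta_{n'})Q_n .
\]
As $4\eta^2P_nQ_n\le1$, we conclude that $2|D_n|h\le16h^2+5(\delta_n+\delta_{n'})$.
\end{proof}

\subsection*{Proof of Theorem \ref{t:zeroone}}

We need bounds on $h$ from both sides. Let $n'=n+k$. By \eqref{wr}, $2\eta P_j\le a_j(|p_j|^2+|p_{j-1}|^2)$. Summing over $n<j<n'$ gives
\begin{equation}\label{hlow}
h\ge\eta(k-1)/a .
\end{equation}

For the upper bound put $\gamma_j=-\im(p_jq_j)$. By orthogonality, $p_j(z)q_j(z)=\int p_j(x)^2(z-x)^{-1}d\mu$. Hence $\gamma_j>0$ and $\int_\R\gamma_j\,dE=\pi$. On the other hand, \eqref{uv} at size $j+1$ gives $p_jq_j=1/(u-v)$, and therefore
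\[
\gamma_j=\eta\big(|q_j|^2P_{j+1}+|p_j|^2Q_{j+1}\big)=\eta\big(|q_j|^2P_j+|p_j|^2Q_j\big).
\]
Since $T_j=4\eta^2P_jQ_j$, this implies
\[
T_{j+1}\ge T_j-4\eta\gamma_j,\qquad T_j\,|p_j|^2/P_j\le4\eta\gamma_j .
\]
Let $\Gamma=4\eta\sum_{n\le j<n'}\gamma_j$, and suppose first that $\Gamma\le T_n/2$. Then $T_j\ge T_n/2$ for $n\le j\le n'$, and
\[
\log(1+h)\le\sum_{n\le j<n'}|p_j|^2/P_j\le2\Gamma/T_n\le1 .
\]
So $h\le4\Gamma/T_n$. Lemma \ref{l:two} and \eqref{hlow} now give
\begin{equation}\label{pointwise}
T_n\sqrt{1-T_n}\le32\,\Gamma+\frac{6a}{\eta(k-1)}\big(T_n\delta_n+T_{n'}\delta_{n'}\big).
\end{equation}
If $\Gamma>T_n/2$, this inequality is trivial.

We may assume $\ell\ge1$. Take $0<\tau\le1$ and $k=\lceil\tau/\eta\rceil+1$. Then $\eta(k-1)\ge\tau$. Since $\eta\ge1/M$, we also have $n'\le N+2M$ whenever $n<N+M$. Moreover $\int_\R\Gamma\,dE=4\pi\eta k\le4\pi(\tau+2\eta)$. So the first term of \eqref{pointwise} contributes at most $C(\tau+1/\ell)$ to the average in the theorem.

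For each size $j$, the Cauchy--Schwarz inequality and \eqref{carleson} give
\[
\int_{\eta_0}^{\eta_1}\!\!\int_JT_j\delta_j\,\frac{dE\,d\eta}\eta\le C(|J|)\sqrt\ell .
\]
At fixed $\eta$, each of $n$ and $n'$ takes each value in $[N,N+2M]$ at most once. So the second term contributes at most $C(|J|)\,a/(\tau\sqrt\ell)$. The choice $\tau=\ell^{-1/4}$ proves Theorem \ref{t:zeroone}.

\subsection*{Proof of Theorem \ref{t:iff}}

We write $\mathbf P$ and $\mathbf E$ for probability and expectation over $(n,E)$.

\medskip\noindent\emph{(i) implies (ii).} If (ii) fails, then along a subsequence there are $R_N\to\infty$, with $R_N\le\sqrt N$, such that $\mathbf P(T_n(E+i/N)<R_N^{-3})$ stays away from zero. On this event, \eqref{harnack} gives $T_n(E+iR_N/N)\le1/R_N$. But (i) and Lemma \ref{l:compact} imply that this quantity tends to $1$ in probability.

\medskip\noindent\emph{(ii) implies (i).} Put $H_N(\eta)=\mathbf E[1-S_n(E+i\eta)]$. The integral over $J$ of $\mathcal P_y*1_{\R\setminus J}$ tends to zero with $y$. So \eqref{poisson} gives
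\begin{equation}\label{mono}
H_N(\eta)\le H_N(\eta')+o(1)\qquad(\eta'\le\eta,\ \eta\to0),
\end{equation}
uniformly in $N$ and $\eta'$.

Given $\epsilon>0$, choose $c>0$ such that $\mathbf P(S_n(E+i/N)<c)\le\epsilon$ for all $N$. Let $B_n$ be the union of $\R\setminus J$ and the set of $x\in J$ with $S_n(x+i/N)<c$. By \eqref{poisson},
\[
S_n(E+i\eta)\ge c\,\big(1-\mathcal P_{\eta-1/N}*1_{B_n}(E)\big).
\]
Fix $\ell$. By Markov's inequality, $\mathbf P(S_n(E+i\eta)<c/2)\le2\epsilon+o(1)$, uniformly for $1/N\le\eta\le e^\ell/N$. Where $S\ge c/2$ we have $1-S\le4c^{-2}T\sqrt{1-T}$. Theorem \ref{t:zeroone}, with $M=N$, therefore provides a scale $\eta'\in[1/N,e^\ell/N]$ at which
\[
H_N(\eta')\le2\epsilon+Cc^{-2}\ell^{-1/4}+o(1).
\]
By \eqref{mono}, the same bound holds at any mesoscopic scale. Letting $N\to\infty$, then $\ell\to\infty$, then $\epsilon\to0$, we find that $H_N\to0$ uniformly on $[\eta_N,2\eta_N]$. A shift of $E$ by at most $\eta_N$ changes the average over $J$ by $o(1)$. So the integral in Lemma \ref{l:gauss} tends to zero in mean, and (i) follows.

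\medskip\noindent\emph{(i) implies (iii).} If (iii) fails, then along a subsequence there are a mesoscopic $\eta_N$ and a constant $c>0$ with the following property. For a fraction at least $c$ of the pairs $(n,E)$, the interval $[E-\eta_N,E+\eta_N]$ is empty with probability at least $c$. For these pairs, and for a nonzero $f\in C_c^2(-1,1)$, the law of $\tr f((\varphi-E)/\eta_N)$ has an atom of mass at least $c$. By Lemma \ref{l:compact}(b), this contradicts (i).

\medskip
For the remaining implication we show that a weight obeying \eqref{flat} cannot pin an eigenvalue. The device of comparing two opposite shifts is familiar from Mermin--Wagner arguments \cite{Pfi}.

\begin{lemma}\label{l:pin}
Consider a sequence of ensembles \eqref{law} whose weights have positive densities $w$ on intervals exhausting $\R$, with $w(x)\le\kappa w(y)$ there for $|x-y|\le1$. Suppose that the mean number of points in $[-R,R]$ is at most $\kappa'R$ for all $R\ge1$, and that $T(i)\to0$. Then every fixed bounded interval is empty with probability tending to one.
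\end{lemma}

\begin{proof}
By \eqref{harnack}, $T\to0$ on all of $\HH$, so $X_i\to Y_0$. By Lemma \ref{l:compact}(b), the variance of $\tr f(\varphi)$ tends to zero for every $f\in C_c^2$. Pass to a subsequence along which the mean counting measure converges vaguely to a measure $\nu$. The counting measure itself then converges to $\nu$ in probability, so $\nu$ is integer valued. We must show that $\nu=0$.

Suppose that $\nu$ has an atom of mass $m\ge1$ at $x_*$. Choose $0<\epsilon\le1/3$ so that no other atom lies within $8\epsilon$ of $x_*$. Let $A$ be the event that exactly $m$ points lie within $\epsilon$ of $x_*$, that all the others are at distance more than $7\epsilon$, and that the sum of $(x_k-x_*)^{-2}$ over these others is at most $C_0$. The bound on the mean number of points and Markov's inequality allow us to choose $C_0$ so that eventually $\Pr(A)\ge1/2$.

Let $A_\pm$ be the image of $A$ when the $m$ central points are translated by $\pm3\epsilon$. On $A_\pm$ there is no point within $\epsilon$ of $x_*$, so $\Pr(A_\pm)\to0$. Let $\psi_\pm$ be the factor by which the translation multiplies the joint density. Then $\Pr(A_\pm)=\vev{1_A\psi_\pm}$. On $A$,
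\[
\psi_+\psi_-\ge\kappa^{-2m}\prod_{j\text{ central}}\ \prod_{k\text{ other}}\Big(1-\frac{9\epsilon^2}{(x_j-x_k)^2}\Big)^2\ge c>0,
\]
because the subtracted terms are at most $1/4$ and have a bounded sum. The Cauchy--Schwarz inequality gives $\Pr(A_+)\Pr(A_-)\ge c\Pr(A)^2\ge c/4$, a contradiction.
\end{proof}

\noindent\emph{(iii) implies (ii).} If (ii) fails, then along a subsequence there are $c>0$ and $\epsilon_N\to0$ with $\mathbf P(T_n(E+i/N)\le\epsilon_N)\ge c$. We discard three sets of pairs $(n,E)$, each of probability at most $c/4$ for large $N$.

First we discard the pairs with $E$ within $N^{-1/2}$ of an end of $J$. Second, we discard those for which the mean number of eigenvalues within $R/N$ of $E$ exceeds $\kappa'R$ for some $R\ge1$. Since $n\le2N$, the Hardy--Littlewood maximal inequality bounds their probability by $C/\kappa'$, and we take $\kappa'$ large. Third, we discard those for which $[E-R_0/N,E+R_0/N]$ is empty with probability at least $1/2$. By (iii) and Markov's inequality, their probability is at most $c/4$ if $R_0$ is large.

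Some pair with $T_n(E+i/N)\le\epsilon_N$ remains. In the variable $N(x-E)$, these pairs contradict Lemma \ref{l:pin}. This completes the proof of Theorem \ref{t:iff}.

\subsection*{Gaussian weight plus disorder}

As an illustration take $w_N(x)=e^{-Nx^2/2-U_N(x)}$, where the $U_N$ are arbitrary measurable functions with $|U_N|\le b$, and let $J=(-2,2)$. Condition \eqref{flat} holds.

The number $a_n^2$ is a ratio of two minimal squared norms of monic polynomials. Comparison with $U_N=0$ gives $a_n^2\le e^{2b}n/N$. Likewise $K_n(x,x)$ is the maximum of $|p(x)|^2/\|p\|^2$ over polynomials of degree less than $n$. So the mean density $K_n(x,x)w_N(x)$ is at least $e^{-2b}$ times that of the Gaussian ensemble. It is therefore at least $cN$ on each compact subset of $J$, for $n\ge N$.

For a determinantal process with a symmetric kernel, the probability that an interval is empty is at most $e^{-\bar m}$, where $\bar m$ is the mean number of points in it. Hence (iii) holds, and so does (i), whatever the disorder $U_N$.

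The same density bound gives (iii) for the weight \eqref{example}, on any interval $J$ with closure in $(-1,1)$. There the size $n=N$ is exceptional when $\lambda>0$. So the averaging over sizes in Theorems \ref{t:zeroone} and \ref{t:iff} cannot be dropped.

\section{Short distance and long distance}

We finally prove Theorem \ref{t:short}. The variance of $\tr f(\varphi)$ is one half of the integral of $|f(x)-f(y)|^2$ against the cluster measure. In the rescaled variables this gives, for fixed $y>0$,
\[
T(E_N+iy/N)=2y^2\iint\frac{(s-t)^2}{(s^2+y^2)(t^2+y^2)}\,\Pi_N(ds,dt),
\]
where $\Pi_N$ is the rescaled cluster measure. The integrand is continuous and nonnegative. Vague convergence therefore implies
\begin{align*}
\liminf_{N\to\infty}T(E_N+iy/N)&\ge\iint2\sin^2\big(\pi\rho(E)(s-t)\big)\,\mathcal P_y(s)\mathcal P_y(t)\,ds\,dt\\
&=1-e^{-4\pi\rho(E)y}.
\end{align*}
This holds for every sequence $E_N\to E\in J$. So on a compact interval $J'\subset J$ where $\rho\ge\rho_0>0$, we have $T(x+iy/N)\ge1-e^{-4\pi\rho_0y}-o(1)$ uniformly in $x$.

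Now let $E$ be interior to $J'$, let $\eta_N$ be mesoscopic, and apply \eqref{poisson} at the point $E_N+\eta_N\zeta$ with $\eta'=y/N$. The mass that the Poisson kernel gives to $J'$ tends to one. Hence
\[
\liminf_{N\to\infty}T(E_N+\eta_N\zeta)\ge1-e^{-4\pi\rho_0y}\qquad(\zeta\in\HH).
\]
Since $y$ is arbitrary, $T(E_N+\eta_N\zeta)\to1$. Lemma \ref{l:gauss} completes the proof.

Here is an application. Let $V$ be a fixed continuous potential with $V(x)/\log|x|\to\infty$ as $|x|\to\infty$. Suppose that, on an open interval $J$, it is of class $C^1$ and its equilibrium measure has a continuous positive density $\rho$. Theorem 1.1 of Levin and Lubinsky \cite{LL}, with Totik's asymptotics of the Christoffel function \cite{Tot}, states that
\[
\frac1N\,K_N(x,y)\,e^{-N(V(x)+V(y))/2}\longrightarrow\frac{\sin(\pi\rho(E)(s-t))}{\pi(s-t)}
\]
for $x=E+s/N$ and $y=E+t/N$, locally uniformly in $E\in J$ and $s,t\in\R$. Here $K_N$ is the kernel of $e^{-NV}dx$. Theorem \ref{t:short} and Lemma \ref{l:compact}(b) then give the central limit theorem for $C_c^2$ test functions, with the variance \eqref{H12} at $T=1$. It holds at every point of $J$ and on every mesoscopic scale, with no further smoothness and no condition on the edges or the number of cuts.

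\section{Conclusion}

For an arbitrary weight, the limiting one-point Green's function no longer determines the correlations. A universal relation survives one level higher: at most energies and scales, the amplitude of the two-point function determines the whole law of the fluctuations. The Br\'ezin--Zee law is the endpoint $T=1$ of a line of such laws, and by \eqref{poisson} a change to larger scales moves the average of $\sqrt T$ only toward that endpoint.

Formula \eqref{WT} shows that $W_m^T\,d\zeta_1\cdots d\zeta_m$ is invariant under the real M\"obius group. In this sense conformal invariance emerges at most energies and scales in every Hermitian one-matrix model, even when Gaussian fluctuations do not.

Our proofs use the three-term recurrence throughout. They do not cover real or quaternionic matrices, nor the sum of a deterministic and a random matrix also considered in \cite{BZ95}. Since a commensurate potential is marginal only at $\beta=2$, it is natural to ask whether, for other $\beta$, a zero--one law holds without any averaging over the size.

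\end{document}
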